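# Strongly Log-Concave Sampling on Any Known Convex Body with $\widetilde O(\kappa+\sqrt\kappa\,p^{1/4})$ First-Order Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sampling from $\nu\propto e^{-f}\mathbf 1_{\mathcal K}$, where $f$ is strongly convex and smooth on $\mathbb R^p$ with condition number $\kappa$, and $\mathcal K$ is a known convex body. We count evaluations of $(f,\nabla f)$. Two operations that involve only the penalty for $\mathcal K$, a restricted Gaussian draw and a Hamiltonian flow, are assumed exact and are not counted. In this model we give an algorithm that reaches total variation error $\varepsilon$ from a cold start with $\widetilde O(\kappa+\sqrt\kappa\,p^{1/4})$ expected evaluations, polylogarithmic in $1/\varepsilon$. The best earlier bound we know for arbitrary convex bodies is $\widetilde O(\kappa\sqrt p)$. Our bound does not depend on the penalty parameter. It needs no regularity of $\partial\mathcal K$ and no third derivative of $f$. The proof combines a discrete Wasserstein inequality in which the penalty enters only through convexity, a collision rule whose rate stays bounded far from equilibrium, and a decomposition of relative entropy across scales.

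**Keywords:** constrained sampling, penalty methods, proximal sampler, kinetic dynamics, query complexity

## 1 Introduction

Let $\mathcal K\subset\mathbb R^p$ be a convex body, let $f$ be $m$-strongly convex and $L$-smooth, and put $\kappa=L/m$. Constrained sampling asks for a draw from
$$\nu(dx)\propto e^{-f(x)}\mathbf 1_{\mathcal K}(x)\,dx .$$
In Bayesian applications $f$ contains the data and is expensive to evaluate, whereas $\mathcal K$ is specified by the modeller. Penalty methods [2, 3] replace $\nu$ by
$$\nu^\lambda\propto e^{-f-\ell^\lambda},\qquad \ell^\lambda(x)=\frac{\operatorname{dist}(x,\mathcal K)^2}{2\lambda^2}. \tag{1.1}$$

Chada and Yu [1] apply the BAOAB and ABOBA splittings of kinetic Langevin dynamics to (1.1). At fixed dimension they obtain $\mathsf W_1$ accuracy $\varepsilon$ with $\widetilde O(\varepsilon^{-4})$ gradient evaluations. Accuracy requires a small $\lambda$, a small $\lambda$ forces small steps, and each step evaluates $\nabla f$. The stiffness of the known penalty is therefore paid for in evaluations of the unknown potential.

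We ask how many evaluations of $f$ are needed when the two parts are treated separately. We show that the exponent $p^{1/4}$, recently attained by kinetic samplers for smooth unconstrained targets, holds under every convex constraint and from a cold start.

### 1.1 Family of Proximal Schemes

The proximal sampler [4, 5] adds a variable $y\sim\mathcal N(x,\eta I)$ and alternately resamples $y$ given $x$ and $x$ given $y$. Its motion is diffusive and takes about $1/(\eta m)$ steps. Resampling can be replaced by reflection, as in over-relaxation [6]. One sends $y$ to $2x-y$, and then moves $x$ through half a period of a Hamiltonian oscillation about $y$. We call the second move a *half-turn*.

For smooth unconstrained targets, accelerated proximal schemes of this kind are due to Chen, Chewi, Lu and Zhang [7] and to Yuan, Guo and Chen [8]. Both obtain $\widetilde O(\sqrt\kappa\,p^{1/4})$ queries from a warm start. We use this architecture, and meet two obstacles.

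First, near a wall the conditional law of $x$ is far from Gaussian. A half-turn then need not resemble a reflection, and nearby trajectories can separate at a rate that grows as $\lambda\to0$.

Second, the error caused by freezing $\nabla f$ is corrected by random collisions, as in [9, 10]. Far from equilibrium, the exact collision rate can be polynomially large in $p$.

### 1.2 Other Related Works

The closest result for constraints is that of Liu and Chewi [11]. They sample composite log-concave targets with $\widetilde O(\kappa\sqrt p)$ gradient evaluations, given restricted Gaussian draws for the known part. Our conditional sampler uses approximate rejection after linearizing $f$, an idea from [12] that [11] develops for composite targets.

For unconstrained targets with $\kappa=2$, a known minimizer and constant accuracy, $p^{o(1)}$ queries suffice when computation is unrestricted [13]. That theorem bounds the Hessian of the whole potential, so it does not cover a wall. Membership-oracle samplers such as [14] count queries to $\mathcal K$, which is a different resource.

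Lu [15] proved accelerated entropy decay for kinetic Langevin dynamics by differentiating the squared Wasserstein distance twice. Monmarché and Wang [16] extended this to randomized Hamiltonian Monte Carlo, and showed that it fails for the bouncy particle sampler. Our Lemma A.3 follows the same idea with a different coupling. Our use of Gaussian observations at several scales comes from stochastic localization [17]. The comparison of forward and backward paths in Lemma A.2 is in the style of Crooks [18].

### 1.3 Contributions

- For strongly convex smooth $f$ and every known convex body, we prove a cold-start bound of $\widetilde O(\kappa+\sqrt\kappa\,p^{1/4})$ first-order queries in the model of Section 2 (Corollary 3.6).
- The result holds for every known convex penalty with Lipschitz gradient, and that Lipschitz constant does not enter the bound. The dimension can be replaced by an effective dimension of $\nabla^2f$ (Theorem 3.5).
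- We prove a Wasserstein inequality for a half-turn that holds however stiff the penalty is, for a collision rule of bounded rate (Proposition 3.1).
- We turn this inequality into entropy contraction by applying it at a random scale (Propositions 3.2 and 3.3).

| Reference | Queries | Constraint | Start | Operations on the constraint |
|---|---|---|---|---|
| [1] | $\widetilde O(\varepsilon^{-4})$ in $\mathsf W_1$, fixed $p$ | convex body | cold | projection |
| [11] | $\widetilde O(\kappa\sqrt p)$ | convex | cold | restricted Gaussian draw |
| [7, 8] | $\widetilde O(\sqrt\kappa\,p^{1/4})$ | none | warm | – |
| [8] | $\widetilde O(\kappa^{6/7}p^{1/4})$ | none | cold | – |
| Corollary 3.6 | $\widetilde O(\kappa+\sqrt\kappa\,p^{1/4})$ | convex body | cold | restricted Gaussian draw and flow |

*Table 1. Queries to $f$ for strongly convex smooth potentials. Our algorithm uses values as well as gradients. Operations on the constraint are not counted.*

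### 1.4 Outline

Section 2 gives the assumptions and the scheme. Section 3 states the results and Section 4 concludes. Proofs are in Appendix A and pseudocode is in Appendix B.

### 1.5 Notation

We write $|\cdot|$ for the Euclidean norm, $B(r)$ for the centred ball of radius $r$, and $\gamma=\mathcal N(0,I_p)$. The letter $G$ denotes a fresh draw from $\gamma$. Relative entropy, total variation and Wasserstein distance are $\mathrm{KL}$, $\mathrm{TV}$ and $\mathsf W_q$. The constants $c,C>0$ are universal and may change between occurrences. The notation $\widetilde O$ hides logarithmic factors.

## 2 Background Material & Algorithms

**Assumption 2.1.** The set $\mathcal K$ is closed and convex, with $B(r)\subset\mathcal K\subset B(R)$.

**Assumption 2.2.** The function $f:\mathbb R^p\to\mathbb R$ is convex and $\nabla f$ is $L$-Lipschitz. A number $p_*\in[1,p]$ satisfies $\|\nabla^2f\|_{\rm HS}^2\le L^2p_*$ almost everywhere.

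The choice $p_*=p$ is always admissible.

**Assumption 2.3.** The known penalty $\ell:\mathbb R^p\to\mathbb R$ is convex and has a Lipschitz gradient. The sum $f+\ell$ is $m$-strongly convex, where $0<m\le L$.

A *query* returns $(f(x),\nabla f(x))$ at a chosen $x\in\mathbb R^p$. For $a\in[1,2]$ and $w\in\mathbb R^p$, put
$$\ell_{a,w}(x)=\ell(x)+\tfrac a2|x|^2-\langle w,x\rangle ,$$
in the rescaled coordinates introduced below. We assume that the following operations are available exactly. Neither queries $f$.

- **(P1)** Draw from the density proportional to $e^{-\ell_{a,w}}$.
- **(P2)** Solve $\dot x=v$, $\dot v=-\nabla\ell_{a,w}(x)$ for a given time.

For the penalty (1.1) of a box, (P1) consists of one-dimensional piecewise Gaussian draws and (P2) is piecewise harmonic motion. For a general body, we do not bound the number of projections needed to implement these operations.

### 2.1 The Half-Turn Scheme

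Fix a cutoff $\Lambda\ge4$ and a sufficiently small universal constant $c_0$. Set
$$\delta=e^{-\Lambda^2/4},\qquad \alpha_0=\frac{c_0^2}{(\kappa\Lambda^2+\sqrt\kappa\,p_*^{1/4}\Lambda)^2},\qquad \beta=\kappa\alpha_0 . \tag{2.1}$$
Measure length in units of $\sqrt{\alpha_0/m}$. Then $f$ is $\beta$-smooth, $f+\ell$ is $\alpha_0$-strongly convex, and
$$\beta\Lambda^2(\sqrt{p_*}+\Lambda)\le c_0,\qquad \beta\Lambda^2\le c_0\sqrt{\alpha_0}. \tag{2.2}$$
We use these units except in Corollary 3.6 and its proof.

Call $U=f+g$ *admissible with parameter $\alpha\in[\alpha_0,1/4]$* if $g$ is convex with Lipschitz gradient and $U$ is $\alpha$-strongly convex. In the algorithm, $g$ is $\ell$ plus a quadratic. Write
$$\mu\propto e^{-U},\qquad U_y(x)=U(x)+\tfrac12|x-y|^2,\qquad \mu_y\propto e^{-U_y}.$$
Thus $\mu_y$ is the law of $X\sim\mu$ given $X+G=y$. We first describe an *ideal* algorithm that draws exactly from $\mu_y$. Proposition 3.4 implements these draws.

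**Half-turn from $x_0$ about $y$.** Draw independently an anchor $x'\sim\mu_y$ and a velocity $v_0\sim\gamma$. For $t\in[0,\pi]$, follow
$$\dot x=v,\qquad \dot v=-\nabla g(x)-\nabla f(x')-(x-y), \tag{2.3}$$
interrupted by jumps of the velocity. To define the jumps, put
$$\xi=\nabla f(x)-\nabla f(x'),\qquad u=\langle \xi,v\rangle/|\xi|,\qquad \mathcal G=\{|\xi|\le\Lambda^{-2}\},$$
with $u=0$ if $\xi=0$. On $\mathcal G$, jumps occur at rate $|\xi|\min(u_+,\Lambda)$. They change only the component of $v$ along $\xi$:
$$u\mapsto -u\quad\text{if }0<u\le\Lambda\quad\text{(bounce)},\qquad u\mapsto u-\Lambda\quad\text{if }u>\Lambda\quad\text{(brake)}. \tag{2.4}$$
There are no jumps outside $\mathcal G$. The output is $x_\pi$.

The jump rate is at most one. The jumps can therefore be simulated by querying $f$ at the rings of a unit-rate Poisson clock.

**Trajectory kernel $P$.** Let $\vartheta=\arccos(1-\alpha)$ and $n=\lfloor\pi/\vartheta\rfloor$. From $x_0$, set $y_1=x_0+G$. For $k\ge1$, obtain $x_k$ by a half-turn from $x_{k-1}$ about $y_k$, and set $y_{k+1}=2x_k-y_k$. Choose $k$ uniformly in $\{1,\dots,n\}$. With equal probabilities, return $x_k$ or a fresh draw from $\mu_{y_k}$.

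**Round kernel $Q$.** Let $J$ be the least integer with $2^J\alpha_0>1/4$. For $j<J$, put $\alpha_j=2^j\alpha_0$ and $t_j=\alpha_j-\alpha_0$. Put $t_J=1$. From $x$, choose $j$ uniformly in $\{0,\dots,J\}$ and set $z=t_jx+\sqrt{t_j}\,G$.

- If $j<J$, apply $P$ with $g=\ell+\frac{t_j}2|\cdot|^2-\langle z,\cdot\rangle$ and $\alpha=\alpha_j$.
- If $j=J$, return a draw from $\mu_z$, defined with $g=\ell$.

### 2.2 Standard Inequalities

Let $\sigma$ have a $1$-strongly convex potential, and let $\phi$ be locally Lipschitz. We use the following facts.

- **(F1)** The Talagrand, log-Sobolev and Poincaré inequalities [19]:
$$\mathsf W_2^2(\rho,\sigma)\le2\,\mathrm{KL}(\rho\|\sigma)\le\mathbb E_\rho\big|\nabla\log\tfrac{d\rho}{d\sigma}\big|^2,\qquad \operatorname{Var}_\sigma\phi\le\mathbb E_\sigma|\nabla\phi|^2 .$$
- **(F2)** If $\phi$ is centred and $a$-Lipschitz, then $\mathbb E_\sigma e^{s\phi}\le e^{s^2a^2/2}$ for all real $s$ [19]. Consequently $\mathbb E_\sigma e^{\phi^2/(4a^2)}\le\sqrt2$.
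- **(F3)** If $\phi$ is centred, then $\mathbb E_\sigma e^\phi\le\mathbb E_\sigma e^{|\nabla\phi|^2}$ [20].
- **(F4)** Let $\rho\propto e^{-A}$ have finite second moment, with $A$ smooth and $\nabla^2A\preceq a^2I$. Then the optimal transport map from $\rho$ to $\sigma$ is $a$-Lipschitz [21, 22]. The case of a nonsmooth target potential follows by mollification.

For any two laws we also have
$$\mathbb E_\rho\phi\le\mathrm{KL}(\rho\|\sigma)+\log\mathbb E_\sigma e^\phi. \tag{2.5}$$

## 3 Main Results

### 3.1 Preliminaries: one half-turn and entropy contraction

The first three propositions concern the ideal algorithm under Assumptions 2.2 and 2.3.

**Proposition 3.1.** *Let $U$ be admissible with parameter $\alpha$. Fix $y$ and a law $q$ with $k=\mathrm{KL}(q\|\mu_y)<\infty$. Let $q'$ be the law after a half-turn about $y$ started from $q$. Then*
$$\mathrm{KL}(q'\|\mu_y)\le(1+C\beta)k+C\delta, \tag{3.1}$$
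*and, for every $Y\in\mathbb R^p$,*
$$\mathsf W_2^2(q,\mu_Y)+\mathsf W_2^2(q',\mu_Y)\le(2-\alpha)|y-Y|^2+C(k+\delta). \tag{3.2}$$

Inequality (3.2) takes the place of the statement that a half-turn is nearly a reflection. No upper bound on $\nabla^2g$ appears in it.

**Proposition 3.2.** *Let $U$ be admissible with parameter $\alpha$, and let $\mathrm{KL}(\rho\|\mu)<\infty$. The kernel $P$ uses at most $\pi/\sqrt\alpha$ half-turns and satisfies*
$$\mathrm{KL}(\rho P\|\mu)\le\mathrm{KL}(\rho\|\mu)-c\alpha\,\mathsf W_2^2(\rho,\mu)+C\delta/\sqrt\alpha .$$

The Wasserstein term may be much smaller than the entropy. The random choice of scale in $Q$ compensates for this.

**Proposition 3.3.** *Let $\mu^\ell\propto e^{-f-\ell}$ and $\mathrm{KL}(\rho\|\mu^\ell)<\infty$. Then*
$$\mathrm{KL}(\rho Q\|\mu^\ell)\le\Big(1-\frac c{J+1}\Big)\mathrm{KL}(\rho\|\mu^\ell)+\frac{C\delta}{\sqrt{\alpha_0}} .$$

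### 3.2 Convergence Analysis of the Implemented Scheme

**Proposition 3.4.** *Let $U$ be admissible. Given $y$ and a starting point $x$, Algorithm 3 uses $O(\Lambda^2)$ queries. If $|\nabla f(x)-\mathbb E_{\mu_y}\nabla f|\le1/\delta$, its output law is within $C\delta$ of $\mu_y$ in total variation.*

**Theorem 3.5.** *Suppose that Assumptions 2.2 and 2.3 hold and that (P1) and (P2) are available. Let the initial law satisfy $\mathrm{KL}(\rho_0\|\mu^\ell)\le H_0$, let $\varepsilon\in(0,1/2)$, and put*
$$\mathcal L=\log\frac{2\kappa p_*(1+H_0)}\varepsilon .$$
*There are universal constants $C_1,C_2$ such that Algorithm 1, with $\Lambda^2=C_1\mathcal L$ and $N=\lceil C_2(J+1)\mathcal L\rceil$ rounds, returns a point whose law $\hat\mu$ satisfies $\mathrm{TV}(\hat\mu,\mu^\ell)\le\varepsilon$. Its expected number of queries is at most*
$$C\big(\kappa+\sqrt\kappa\,p_*^{1/4}\big)\mathcal L^4 .$$

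### 3.3 Results for Hard Constraints

**Corollary 3.6.** *Let $\mathcal K$ satisfy Assumption 2.1, and let $f$ be $m$-strongly convex and $L$-smooth on $\mathbb R^p$. For $\varepsilon\in(0,1/2)$, choose any*
$$0<\lambda\le\frac{\varepsilon r}{8(p+R|\nabla f(0)|)},$$
*and suppose that (P1) and (P2) are available for $\ell^\lambda$. Apply Theorem 3.5 at accuracy $\varepsilon/2$, starting from the uniform law on $B(r)$, with $p_*=p$ and*
$$H_0=1+p\log(R/r)+2R|\nabla f(0)|+LR^2/2 .$$
*Project the output onto $\mathcal K$. Its law $\hat\nu$ satisfies*
$$\mathrm{TV}(\hat\nu,\nu)\le\varepsilon,\qquad \mathsf W_q(\hat\nu,\nu)\le2R\,\varepsilon^{1/q}\quad(q\ge1).$$
*The expected number of queries is at most $C(\kappa+\sqrt\kappa\,p^{1/4})\mathcal L^4$, independently of $\lambda$.*

**Remark 3.7.** For $\kappa\le\sqrt p$ the bound is $\widetilde O(\sqrt\kappa\,p^{1/4})$. This is the rate that [7, 8] obtain without constraints and from a warm start. The minimizer of $f$ need not be known and need not lie in $\mathcal K$.

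## 4 Conclusion

For strongly convex smooth potentials, exact operations on the penalty allow high-accuracy sampling on any convex body with $\widetilde O(\kappa+\sqrt\kappa\,p^{1/4})$ queries. The penalty parameter has no effect on this count. The following questions remain open here.

- We do not prove that the exponent $1/4$ is optimal. Does the subpolynomial bound of [13] extend to every known convex body?
- The additive term $\kappa$ comes from the second condition in (2.2). Can it be removed?
- Our analysis uses exact queries. Stochastic gradients, and a joint bound on queries and projections, require further arguments.

## A Proofs of Theorems

In Sections A.1–A.4, the constants $c,C$ do not depend on the choice of the small constant $c_0$.

### A.1 Auxiliary results

Fix an admissible $U$ and a point $y$. By (2.4), the mean force exerted by the jumps is $-\chi(u)\xi\mathbf 1_{\mathcal G}$, where
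$$\chi(u)=2u^2\mathbf 1_{\{0<u\le\Lambda\}}+\Lambda^2\mathbf 1_{\{u>\Lambda\}} .$$
Hence the total drift of the velocity is
$$-\nabla U_y(x)+F,\qquad F=\big(1-\chi(u)\mathbf 1_{\mathcal G}\big)\xi . \tag{A.1}$$
We have $0\le\chi\le2\Lambda^2$. For a standard normal $u$,
$$0\le1-\mathbb E\chi(u)\le2\,\mathbb E[u^2\mathbf 1_{\{u>\Lambda\}}]\le C\delta. \tag{A.2}$$
Let $\mathsf M=\mu_y\otimes\mu_y\otimes\gamma$ be the reference law of $(x',x,v)$.

**Lemma A.1.** *Let $\mathsf Q$ be any law with $k=\mathrm{KL}(\mathsf Q\|\mathsf M)<\infty$, and put $\bar F=\mathbb E_{\mathsf Q}[F\mid x,x']$. Then:*

1. $\mathbb E_{\mathsf Q}\big[|\xi||u|\mathbf 1_{\mathcal G^c}\big]\le4\beta(k+2\delta)$;
2. $\mathbb E_{\mathsf Q}|\bar F|^2\le C(k+\delta)$;
3. $|\mathbb E_{\mathsf Q}F|^2\le C\Lambda^4\beta^2(k+\delta)$.

*Proof.* Under $\mathsf M$, the vector $\xi$ is centred and is a $\sqrt2\beta$-Lipschitz function of $(x,x')$. By (F1), $\mathbb E_{\mathsf M}|\xi|^2\le2\beta^2p_*$. Applying (F2) to $|\xi|$ gives
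$$\mathbb E_{\mathsf M}e^{|\xi|^2/(16\beta^2)}\le\sqrt2\,e^{p_*/4}.$$
The first condition in (2.2) therefore yields
$$\mathbb E_{\mathsf M}\big[e^{|\xi|^2/(32\beta^2)}\mathbf 1_{\mathcal G^c}\big]\le\sqrt2\exp\Big(\frac{p_*}4-\frac1{32\beta^2\Lambda^4}\Big)\le\delta^2. \tag{A.3}$$

*Claim 1.* Under $\mathsf M$, given $(x,x')$ with $\xi\ne0$, the variable $u$ is standard normal. Thus (A.3) gives $\mathbb E_{\mathsf M}[e^{|\xi||u|/(4\beta)}\mathbf 1_{\mathcal G^c}]\le2\delta^2$. Apply (2.5) to $|\xi||u|\mathbf 1_{\mathcal G^c}/(4\beta)$.

*Claim 2.* On $\mathcal G^c$ we have $\bar F=\xi$. By (2.5) and (A.3),
$$\mathbb E_{\mathsf Q}[|\xi|^2\mathbf 1_{\mathcal G^c}]\le32\beta^2(k+\delta^2).$$
On $\mathcal G$, (A.2) gives
$$|\bar F|\le\Lambda^{-2}\big(2\Lambda^2\,\mathrm{TV}(\mathsf Q(dv\mid x,x'),\gamma)+C\delta\big).$$
Square this bound, and use Pinsker's inequality and the chain rule for entropy.

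*Claim 3.* Fix a unit vector $e$. Since $|\langle e,F\rangle|\le2\Lambda^2|\langle e,\xi\rangle|$, (F2) shows that $\langle e,F\rangle$ has sub-Gaussian norm at most $C\Lambda^2\beta$ under $\mathsf M$. By (A.2), (A.3) and Cauchy–Schwarz, its mean under $\mathsf M$ is at most $C\beta\delta$ in absolute value. Applying (2.5) to its multiples and optimizing gives
$$\mathbb E_{\mathsf Q}\langle e,F\rangle\le C\Lambda^2\beta\sqrt k+C\beta\delta.$$
Take the supremum over $e$. ∎

Now start a half-turn from a law $q$ with $\mathrm{KL}(q\|\mu_y)<\infty$. Let $\mathsf Q_t$ be the law of $(x',x_t,v_t)$, and put $k(t)=\mathrm{KL}(\mathsf Q_t\|\mathsf M)$. Then $k(0)=\mathrm{KL}(q\|\mu_y)$. Second moments are bounded on $[0,\pi]$, because the vector field (2.3) is Lipschitz and the jumps have bounded size and rate.

**Lemma A.2.** *For $t\in[0,\pi]$, we have $k(t)\le(1+C\beta)k(0)+C\delta$.*

*Proof.* Condition on $x'$. Write $z=(x,v)$ and $\mathcal H(z)=U_y(x)+|v|^2/2$, and let $\mathsf m\propto e^{-\mathcal H}$. Along (2.3), $\dot{\mathcal H}=|\xi|u$. On $\mathcal G$, the bounce and brake rates are
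$$r_1=|\xi|u\,\mathbf 1_{\{0<u\le\Lambda\}},\qquad r_2=\Lambda|\xi|\mathbf 1_{\{u>\Lambda\}}.$$

Define a comparison process by drawing $z_t\sim\mathsf m$ and following (2.3) backward in time. On $\mathcal G$, it performs $u\mapsto-u$ and $u\mapsto u+\Lambda$ at the respective rates
$$\hat r_1=|\xi||u|\mathbf 1_{\{-\Lambda\le u<0\}},\qquad \hat r_2=\delta\Lambda|\xi|\mathbf 1_{\{u>0\}}.$$
All four rates vanish outside $\mathcal G$.

For fixed jump times and types, the map $z_0\mapsto z_t$ preserves Lebesgue measure. Indeed, the flow is divergence-free, and each jump is an isometry in $v$ for fixed $x$. The forward and backward rates agree at a bounce and have ratio $1/\delta$ at a brake. Let $N_2$ be the number of brakes. The logarithm of the density of the forward path law with respect to the comparison law is then
$$\log\frac{dq}{d\mu_y}(x_0)+\mathcal H(z_t)-\mathcal H(z_0)+\frac{\Lambda^2}4N_2+\int_0^t(\hat r_1+\hat r_2-r_1-r_2)\,ds .$$

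A bounce preserves $\mathcal H$. A brake changes it by $-\Lambda u+\Lambda^2/2$. Including the term $\Lambda^2/4$, each brake contributes at most $-\Lambda u/4$, because $u>\Lambda$. Taking expectations and using data processing gives
$$\mathrm{KL}(\operatorname{Law}(z_t\mid x')\|\mathsf m)\le k(0)+\int_0^t\mathbb E[\mathcal R(z_s)\mid x']\,ds, \tag{A.4}$$
where
$$\mathcal R=|\xi|u+\hat r_1-r_1+\hat r_2-\tfrac14\Lambda u\,r_2 .$$

There are three cases on $\mathcal G$.

- If $|u|\le\Lambda$, the first three terms cancel and $r_2=0$.
- If $u<-\Lambda$, then $\mathcal R=|\xi|u\le0$.
- If $u>\Lambda$, then $\mathcal R=(1-\Lambda^2/4)|\xi|u+\hat r_2\le\hat r_2$.

Since $\hat r_2\le\delta$, we obtain $\mathcal R\le\delta+|\xi||u|\mathbf 1_{\mathcal G^c}$ everywhere. The second-moment bounds show that the left side of (A.4), and its average $k(t)$, are bounded on $[0,\pi]$. Average (A.4) over $x'$ and apply Lemma A.1(1):
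$$k(t)\le k(0)+\int_0^t(4\beta k(s)+C\delta)\,ds .$$
Grönwall's inequality completes the proof. ∎

**Lemma A.3.** *Fix $Y$ and condition throughout on $x'$. Put*
$$\psi=y-Y,\qquad \omega(t)=\mathsf W_2^2(\operatorname{Law}(x_t),\mu_Y),$$
$$h_t=\mathbb E\,\mathrm{KL}(\operatorname{Law}(v_t\mid x_t)\|\gamma),\qquad \bar F_t=\mathbb E[F_t\mid x_t].$$
*Then $\omega(0)+\omega(\pi)\le\int_0^\pi B_t\sin t\,dt$, where*
$$B_t=(1-\alpha)|\psi|^2+4h_t+2\,\mathbb E|\bar F_t|^2+2\langle\psi,\mathbb EF_t\rangle .$$

*Proof.* We show that $\omega''+\omega\le B$ in the sense of distributions. In this proof, remainder constants may depend on all fixed data, including the Lipschitz constant of $\nabla U$. The remainders vanish in the limits taken below.

*Step 1: a coupling at time $t$.* For $\zeta\in(0,1)$, put $\tilde x_t=x_t+\zeta G$, using one independent $G$ for all $t$. Let $\omega_\zeta(t)=\mathsf W_2^2(\operatorname{Law}(\tilde x_t),\mu_Y)$. The negative log-density of $\tilde x_t$ has Hessian at most $\zeta^{-2}I$. By (F4), the optimal map $T_t$ from its law to $\mu_Y$ is $\zeta^{-1}$-Lipschitz.

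Fix $t$, and set $X=T_t(\tilde x_t)$ and $D=\tilde x_t-X$. Apply (F1) conditionally on $x_t$. This gives $V\sim\gamma$, independent of $(x_t,G)$, with $\mathbb E|v_t-V|^2\le2h_t$.

Let $X_s$ be the position under the Hamiltonian flow of $U_Y$ started from $(X,V)$. Since $(X,V)\sim\mu_Y\otimes\gamma$, we have $X_s\sim\mu_Y$ for every real $s$. With $D_s=\tilde x_{t+s}-X_s$, it follows that
$$\omega_\zeta(t+s)+\omega_\zeta(t-s)-2\omega_\zeta(t)\le\mathbb E\big[|D_s-D|^2+|D_{-s}-D|^2+2\langle D,D_s+D_{-s}-2D\rangle\big]. \tag{A.5}$$

*Step 2: expansion as $s\downarrow0$, with $\zeta$ fixed.* Velocity increments over an interval of length $s$ are $O(\sqrt s)$ in $L^2$. The first two terms of (A.5) therefore sum to $2s^2\mathbb E|v_t-V|^2+O(s^{5/2})$. Also,
$$X_s+X_{-s}-2X=-s^2\nabla U_Y(X)+O(s^3)\quad\text{in }L^2,$$
$$x_{t+s}+x_{t-s}-2x_t=\int_0^s(v_{t+\tau}-v_{t-\tau})\,d\tau .$$

In the inner product with the last integral, replace $D$ by $(\mathrm{id}-T_t)(\tilde x_{t-s})$. Since $T_t$ is Lipschitz, this costs $O(s^{5/2})$. The new vector is determined by $G$ and the path up to time $t-s$, so the martingale part of $v$ contributes zero.

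Let $A_t=-\nabla U_y(x_t)+F_t$ be the drift (A.1). We obtain
$$\mathbb E\langle D,x_{t+s}+x_{t-s}-2x_t\rangle=\int_{-s}^s(s-|\tau|)\,\mathbb E\langle D,A_{t+\tau}\rangle\,d\tau+O(s^{5/2}).$$
Thus the left side of (A.5), divided by $s^2$, is at most
$$4h_t+2\,\mathbb E\langle D,A_t+\nabla U_Y(X)\rangle+O\Big(\sqrt s+\frac1s\int_{-s}^s\|A_{t+\tau}-A_t\|_{L^2}\,d\tau\Big). \tag{A.6}$$
The remainder tends to zero in $L^1_{\rm loc}(0,\pi)$, by continuity of translations.

*Step 3: convexity.* Put $\Delta=\mathbb E|D-\psi|^2$. Replacing $\nabla U_y(x_t)$ by $\nabla U_y(\tilde x_t)$ in (A.6) costs $O(\zeta)$. Strong convexity of $U$ gives
$$\langle D,\nabla U_y(\tilde x_t)-\nabla U_Y(X)\rangle\ge(1+\alpha)|D|^2-\langle\psi,D\rangle .$$
Moreover, $2\langle\psi,\mathbb ED\rangle=\omega_\zeta+|\psi|^2-\Delta$. Since $D$ is a function of $(x_t,G)$,
$$2\,\mathbb E\langle D,F_t\rangle=2\,\mathbb E\langle D,\bar F_t\rangle\le2\langle\psi,\mathbb EF_t\rangle+\tfrac12\Delta+2\,\mathbb E|\bar F_t|^2 .$$
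The first two terms of (A.6) are therefore at most
$$-\omega_\zeta+|\psi|^2-2\alpha\omega_\zeta-\tfrac12\Delta+4h_t+2\,\mathbb E|\bar F_t|^2+2\langle\psi,\mathbb EF_t\rangle+O(\zeta).$$
Since $\alpha\le1/4$, we have $2\alpha\omega_\zeta+\Delta/2\ge2\alpha(\omega_\zeta+\Delta)\ge\alpha|\psi|^2$. Letting $s\to0$ gives $\omega_\zeta''+\omega_\zeta\le B+O(\zeta)$ in distributions. As $\zeta\to0$, $\omega_\zeta$ converges uniformly to $\omega$, so $\omega''+\omega\le B$.

*Step 4: integration.* The function $\omega$ is Lipschitz. The function $B$ is bounded, by (A.4) and the second-moment bounds. Hence $\omega'$ has bounded variation. Integrating by parts twice gives
$$\int_{(0,\pi)}\sin t\,(\omega''+\omega)(dt)=\omega(0)+\omega(\pi).\qquad∎$$

### A.2 Proof of Proposition 3.1

Inequality (3.1) follows from Lemma A.2 and data processing.

For (3.2), average Lemma A.3 over $x'$. By convexity of $\mathsf W_2^2$, the average of $\omega(0)+\omega(\pi)$ bounds the left side of (3.2). The average of $h_t$ is at most $k(t)$, and Lemma A.1(2) bounds the average of $|\bar F_t|^2$.

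Since $\psi$ does not depend on $x'$, Lemma A.1(3) and the second condition in (2.2) give
$$2\langle\psi,\mathbb E_{\mathsf Q_t}F\rangle\le\frac\alpha2|\psi|^2+\frac{C\Lambda^4\beta^2}\alpha(k(t)+\delta)\le\frac\alpha2|\psi|^2+C(k(t)+\delta).$$
By Lemma A.2, the average of $B_t$ is at most $(1-\alpha/2)|\psi|^2+C(k+\delta)$. Finally, $\int_0^\pi\sin t\,dt=2$. ∎

### A.3 Proofs of the entropy estimates

**Proof of Proposition 3.2.** Since $\alpha\le1/4$, we have $\vartheta<\pi/3$ and $\sin\vartheta\ge\sqrt\alpha$. Hence
$$2\pi/3<n\vartheta\le\pi,\qquad n\le\pi/\sqrt\alpha,\qquad \beta n\le\pi c_0 .$$
Let $\Pi$ be the law of $(X,X+G)$ for $X\sim\mu$. Its second marginal is $\mu*\gamma$. For the trajectory started from $x_0\sim\rho$, define
$$d_k=\mathbb E\,\mathrm{KL}(\operatorname{Law}(x_{k-1}\mid y_k)\|\mu_{y_k}),\qquad e_k=\mathbb E\,\mathrm{KL}(\operatorname{Law}(y_k-x_k\mid x_k)\|\gamma),$$
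and put $S=\sum_{k=1}^n(d_k+e_k)$.

*Step 1: the entropy decreases by a multiple of $S/n$.* Let $H_k=\mathrm{KL}(\operatorname{Law}(x_{k-1},y_k)\|\Pi)$, so that $H_1=\mathrm{KL}(\rho\|\mu)$. The bijection $(x,y)\mapsto(x,2x-y)$ preserves $\Pi$. Thus $H_{k+1}$ is also the relative entropy of $(x_k,y_k)$. The chain rule gives
$$H_k=\mathrm{KL}(\operatorname{Law}(y_k)\|\mu*\gamma)+d_k,\qquad H_{k+1}=\mathrm{KL}(\operatorname{Law}(x_k)\|\mu)+e_k .$$
Applying (3.1) conditionally on $y_k$ gives
$$H_{k+1}\le H_k+C\beta d_k+C\delta . \tag{A.7}$$
So $H_k\le H_1+C\beta S+Cn\delta$ for all $k\le n+1$.

By data processing, a fresh draw from $\mu_{y_k}$ has relative entropy at most $H_k-d_k$ with respect to $\mu$. Convexity of relative entropy now yields
$$\mathrm{KL}(\rho P\|\mu)\le\frac1{2n}\sum_{k=1}^n(H_k-d_k+H_{k+1}-e_k)\le H_1-\frac S{4n}+Cn\delta, \tag{A.8}$$
provided $c_0$ is small enough that $C\beta n\le1/4$.

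*Step 2: two Wasserstein inequalities.* Put
$$a_k=\mathsf W_2^2(\operatorname{Law}(y_k),\mu*\gamma),\qquad b_k=\mathsf W_2^2(\operatorname{Law}(x_k),\mu).$$
Adding the same Gaussian to both points of an optimal coupling gives $a_1\le b_0$.

Couple $x_k$ optimally with $X\sim\mu$, conditionally independently of $y_k$ given $x_k$. By (F1), there is $V\sim\gamma$, independent of $(x_k,X)$, with $\mathbb E|y_k-x_k-V|^2\le2e_k$. Couple $y_k$ with $X+V$ and $y_{k+1}$ with $X-V$. The parallelogram identity gives
$$a_k+a_{k+1}\le2b_k+4e_k . \tag{A.9}$$

Next couple $y_k$ optimally with $Y\sim\mu*\gamma$. Apply (3.2) with $q=\operatorname{Law}(x_{k-1}\mid y_k)$, and average over $(y_k,Y)$. The average of $\mu_Y$ is $\mu$. Joint convexity of $\mathsf W_2^2$ therefore gives
$$b_{k-1}+b_k\le(2-\alpha)a_k+C(d_k+\delta). \tag{A.10}$$

*Step 3: a discrete oscillator.* Define
$$E_0=b_1-b_0\cos\vartheta,\qquad E_k=b_{k+1}-2b_k\cos\vartheta+b_{k-1}\quad(1\le k<n).$$
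From (A.10) and $a_1\le b_0$, we get $E_0\le C(d_1+\delta)$. Adding (A.10) at $k$ and $k+1$ and using (A.9), we get
$$E_k\le C(d_k+d_{k+1}+e_k+\delta).$$
Solving the recurrence gives
$$0\le b_n=b_0\cos(n\vartheta)+\sum_{k=0}^{n-1}\frac{\sin((n-k)\vartheta)}{\sin\vartheta}E_k\le-\frac{b_0}2+\frac C{\sqrt\alpha}(S+n\delta).$$
Here we used that every coefficient in the sum lies in $[0,\alpha^{-1/2}]$. Since $\sqrt\alpha\le\pi/n$, it follows that $\alpha b_0\le C(S/n+\delta)$. Substituting this into (A.8) proves the proposition. ∎

**Proof of Proposition 3.3.** Write $H=\mathrm{KL}(\rho\|\mu^\ell)$ and $z_j=t_jx+\sqrt{t_j}\,G$. Let $I_j$ be the relative entropy between the laws of $z_j$ under $x\sim\rho$ and under $x\sim\mu^\ell$. Then $I_0=0$.

Let $\rho^{j,z}$ and $\mu^{j,z}$ be the corresponding conditional laws of $x$ given $z_j=z$. Put
$$w_j=\mathbb E\,\mathsf W_2^2(\rho^{j,z_j},\mu^{j,z_j}),$$
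where expectations are taken under $x\sim\rho$. The chain rule gives
$$H=I_j+\mathbb E\,\mathrm{KL}(\rho^{j,z_j}\|\mu^{j,z_j}).$$

Let $Q_j$ denote the round with index $j$. For $j<J$, the law $\mu^{j,z}$ is exactly the admissible target used by $Q_j$. Proposition 3.2, the chain rule and data processing give
$$\mathrm{KL}(\rho Q_j\|\mu^\ell)\le H-c\alpha_jw_j+C\delta/\sqrt{\alpha_0}. \tag{A.11}$$
For the last index, data processing gives $\mathrm{KL}(\rho Q_J\|\mu^\ell)\le I_J\le H$.

Put $\tau_j=t_{j+1}-t_j$. We have $\tau_j=\alpha_j$ for $j<J-1$, and $\alpha_{J-1}>1/8$. Thus $\tau_j\le8\alpha_j$ for every $j<J$. We can realize $z_{j+1}$ as $z_j+\tau_jx+\sqrt{\tau_j}\,G$.

Given $z_j$, couple the two conditional laws of $x$ optimally. The Gaussian laws $\mathcal N(\tau_jx,\tau_jI)$ and $\mathcal N(\tau_jX,\tau_jI)$ have relative entropy $\tau_j|x-X|^2/2$. Joint convexity, the chain rule and data processing yield
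$$I_{j+1}-I_j\le\tfrac12\tau_jw_j\le4\alpha_jw_j .$$
Hence $\sum_{j<J}\alpha_jw_j\ge I_J/4$.

Apart from the error terms in (A.11), the entropy decreases of the $J+1$ kernels sum to at least $cI_J/4+(H-I_J)\ge c'H$. Averaging the kernels and using convexity completes the proof. ∎

### A.4 Proof of Proposition 3.4

Put $\bar b=\mathbb E_{\mu_y}\nabla f$ and $\varsigma=\beta(\sqrt{p_*}+\Lambda)$. By (2.2), $\Lambda^2\varsigma\le c_0$. Algorithm 3 uses (P1) to draw from the $1$-strongly log-concave laws
$$\sigma_b\propto\exp\big(-g(x)-\langle b,x\rangle-\tfrac12|x-y|^2\big).$$

*Step 1: locating the mean gradient.* By (F1),
$$\mathsf W_2^2(\mu_y,\sigma_b)\le\mathbb E_{\mu_y}|\nabla f-b|^2\le\beta^2p_*+|b-\bar b|^2 .$$
Coupling the two laws and using that $\nabla f$ is $\beta$-Lipschitz gives
$$\mathbb E_{\sigma_b}|\nabla f-\bar b|\le2\beta\sqrt{p_*}+\beta|b-\bar b|. \tag{A.12}$$
By (F2), an update $b^+=\nabla f(X)$ with $X\sim\sigma_b$ satisfies
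$$|b^+-\bar b|\le\beta|b-\bar b|+2\varsigma$$
except with probability $e^{-\Lambda^2/2}$. After $\lceil\Lambda^2\rceil$ updates, we therefore have
$$|b-\bar b|\le\beta^{\lceil\Lambda^2\rceil}/\delta+4\varsigma\le5\varsigma,$$
except with probability $C\Lambda^2\delta^2\le C\delta$. Fix such a $b$.

*Step 2: rejection.* Let $\phi=f-\langle b,\cdot\rangle$, shifted to have mean zero under $\sigma_b$. The shift does not affect the algorithm, and $d\mu_y/d\sigma_b\propto e^{-\phi}$.

The function $|\nabla\phi|$ is $\beta$-Lipschitz. By (A.12), its mean under $\sigma_b$ is at most $12\varsigma$. For small $c_0$, (F3) and (F2) give
$$\mathbb E_{\sigma_b}e^{\pm\Lambda^2\phi}\le\mathbb E_{\sigma_b}e^{\Lambda^4|\nabla\phi|^2}\le\sqrt2\,e^{2(12c_0)^2}\le2 .$$
In particular, $\sigma_b(|\phi|>1)\le4e^{-\Lambda^2}$. Outside an event of this probability, the reference draw satisfies $|\phi(x^\circ)|\le1$.

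The acceptance probability $\min(1,e^{\phi(x^\circ)-\phi(X)-2})$ is then truncated only where $\phi(X)<-1$. The total variation distance between the accepted law and $\mu_y$ is at most
$$\frac{\mathbb E_{\sigma_b}[e^{-\phi}\mathbf 1_{\{\phi<-1\}}]}{\mathbb E_{\sigma_b}e^{-\phi}}\le2e^{1-\Lambda^2},$$
because the denominator is at least one by Jensen's inequality.

Each trial is accepted with probability at least $e^{-4}/2$. All $\lceil e^4\Lambda^2\rceil$ trials therefore fail with probability at most $\delta^2$. Adding the errors proves the claim. ∎

### A.5 Proofs of the main results

**Proof of Theorem 3.5.** Let $\rho_i$ be the law of the ideal algorithm after $i$ rounds. Proposition 3.3 gives
$$\mathrm{KL}(\rho_i\|\mu^\ell)\le e^{-ci/(J+1)}H_0+C(J+1)\delta/\sqrt{\alpha_0}.$$
By (2.1),
$$\alpha_0^{-1/2}\le C\Lambda^2e^{\mathcal L},\qquad J\le C(\mathcal L+\log\Lambda),\qquad \delta=e^{-C_1\mathcal L/4}.$$
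Choose $C_2$ and then $C_1$ sufficiently large. Then $\mathrm{KL}(\rho_i\|\mu^\ell)\le H_0+1$ for every $i$, and $\mathrm{KL}(\rho_N\|\mu^\ell)\le\varepsilon^2/2$. Pinsker's inequality gives $\mathrm{TV}(\rho_N,\mu^\ell)\le\varepsilon/2$.

We next check the hypothesis of Proposition 3.4 along the ideal run. Each draw from $\mu_{y_k}$ uses $x_{k-1}$ as its starting point. By (A.7), $d_k\le H_k$ and $C\beta n\le1/4$, we have $d_k\le2H_1+Cn\delta$. Averaging over the observation $z$ bounds this by $C(1+H_0)$. In a round with $j=J$, the corresponding conditional entropy is at most $H_0+1$.

Consequently, at each call the starting point $x$ satisfies, by (F1),
$$\mathbb E\big|\nabla f(x)-\mathbb E_{\mu_y}\nabla f\big|^2\le C\beta^2(p_*+1+H_0).$$
By Markov's inequality, the hypothesis fails at that call with probability at most $C\delta^2(p_*+H_0)$.

There are at most $CN/\sqrt{\alpha_0}$ calls. Couple the implemented and ideal algorithms maximally at each call, and use the same randomness elsewhere until they first differ. They differ with probability at most
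$$\frac{CN}{\sqrt{\alpha_0}}\big(\delta+\delta^2(p_*+H_0)\big).$$
This is at most $\varepsilon/2$ when $C_1$ is large enough, which proves the accuracy claim.

A half-turn uses one call of Algorithm 3, one query at the anchor, and $\pi$ further queries in expectation. The expected total is therefore at most
$$\frac{CN\Lambda^2}{\sqrt{\alpha_0}}\le C\mathcal L^3\big(\kappa\mathcal L+\sqrt\kappa\,p_*^{1/4}\sqrt{\mathcal L}\big)\le C\big(\kappa+\sqrt\kappa\,p_*^{1/4}\big)\mathcal L^4.\qquad∎$$

**Proof of Corollary 3.6.** We work in the original coordinates. The penalty $\ell^\lambda$ is convex and has a $\lambda^{-2}$-Lipschitz gradient, so Assumption 2.3 holds. Let $Z$ and $Z_\lambda$ be the normalizing constants of $\nu$ and $\nu^\lambda$, and put $A=p+R|\nabla f(0)|$.

For $x\in\mathcal K$ and $s\ge0$, convexity gives
$$f((1+s)x)\ge f(x)+s(f(x)-f(0))\ge f(x)-sR|\nabla f(0)| .$$
Hence $\int_{(1+s)\mathcal K}e^{-f}\le e^{sA}Z$. Also, $\mathcal K+B(t)\subset(1+t/r)\mathcal K$.

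Let $T\ge0$ satisfy $\mathbb P(T\ge t)=e^{-t^2/2}$. Then
$$Z_\lambda=\mathbb E\int_{\mathcal K+B(\lambda T)}e^{-f}\le Z\,\mathbb Ee^{\varepsilon T/8}\le Z\Big(1+\frac\varepsilon8\,\mathbb E[Te^{T/8}]\Big)\le Z(1+\varepsilon/4).$$
Since $\nu$ is $\nu^\lambda$ conditioned on $\mathcal K$, we obtain $\mathrm{TV}(\nu,\nu^\lambda)=1-Z/Z_\lambda\le\varepsilon/4$.

For the uniform law $\rho_0$ on $B(r)$,
$$\mathrm{KL}(\rho_0\|\nu^\lambda)\le\log\frac{Z_\lambda}Z+p\log\frac Rr+\sup_{\mathcal K}f-\inf_{\mathcal K}f\le H_0 .$$
Theorem 3.5 now gives the query bound and an output within $3\varepsilon/4$ of $\nu$ in total variation. Projection onto $\mathcal K$ fixes $\nu$ and cannot increase total variation. Both laws are then supported in $B(R)$, and a maximal coupling gives the Wasserstein bound. ∎

## B Algorithms

All algorithms use the rescaled coordinates and the parameters (2.1).

**Algorithm 1: Half-turn sampler.** Draw $x\sim\rho_0$. Repeat the following round $N$ times, and return $x$.

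1. Choose $j$ uniformly in $\{0,\dots,J\}$, and set $z\leftarrow t_jx+\sqrt{t_j}\,G$.
2. If $j=J$, set $x\leftarrow\mathsf{Draw}(\ell,z,x)$ and end the round.
3. Set $g\leftarrow\ell+\frac{t_j}2|\cdot|^2-\langle z,\cdot\rangle$ and $y\leftarrow x+G$.
4. Choose $k$ uniformly in $\{1,\dots,\lfloor\pi/\arccos(1-\alpha_j)\rfloor\}$.
5. Repeat $k-1$ times: set $x\leftarrow\mathsf{HalfTurn}(g,y,x)$, and then $y\leftarrow2x-y$.
6. With equal probabilities, set $x\leftarrow\mathsf{HalfTurn}(g,y,x)$ or $x\leftarrow\mathsf{Draw}(g,y,x)$.

**Algorithm 2: $\mathsf{HalfTurn}(g,y,x)$.**

1. Set $x'\leftarrow\mathsf{Draw}(g,y,x)$, query $\nabla f(x')$, and draw $v\sim\gamma$.
2. Generate a unit-rate Poisson clock on $[0,\pi]$. Between its rings, follow (2.3) using (P2).
3. At each ring, query $\nabla f(x)$ and compute $\xi$ and $u$. If $|\xi|\le\Lambda^{-2}$, apply (2.4) with probability $|\xi|\min(u_+,\Lambda)$.
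4. Return the position at time $\pi$.

**Algorithm 3: $\mathsf{Draw}(g,y,x)$.** Let $\sigma_b$ be as in Section A.4.

1. Set $b\leftarrow\nabla f(x)$.
2. Repeat $\lceil\Lambda^2\rceil$ times: draw $X\sim\sigma_b$ and set $b\leftarrow\nabla f(X)$.
3. Put $\phi=f-\langle b,\cdot\rangle$ and draw $x^\circ\sim\sigma_b$.
4. For at most $\lceil e^4\Lambda^2\rceil$ trials, draw $X\sim\sigma_b$ and return it with probability $\min(1,e^{\phi(x^\circ)-\phi(X)-2})$.
5. If no trial is accepted, return $x^\circ$.
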